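\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fnorm}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\dnorm}[1]{\lVert#1\rVert_{\diamond}}
\newcommand{\mnorm}[1]{\lVert#1\rVert_{\max}}

\title{A Short Proof of the Regret Bound for Online Spectral Control}
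\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\tilde O(\gamma^{-4}\sqrt T)$ regret bound of Brahmbhatt, Buzaglo, Druchyna and Hazan for Online Spectral Control. The proof treats each filter as a polynomial. The required eigenvalue decay then follows in a few lines from the maximum modulus principle, with no appeal to the Beckermann--Townsend theorem, and one identity compares a linear policy with a spectral one. The printed statement needs two corrections, concerning a power of $\kappa$ in the step size and the norm in which gains are measured. We show by example that both are necessary.
\end{abstract}

\section{Introduction}

In online control, a learner steers a known linear system
\begin{equation}\label{eq:lds}
\bx_{t+1}=A\bx_t+B\bu_t+\bw_t,\qquad \bx_t\in\R^d,\quad \bu_t\in\R^n,
\end{equation}
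while an adversary picks the disturbances $\bw_t$ and convex costs $c_t$. Both are revealed only after $\bu_t$ is played.

\paragraph{Regret Against Linear Policies.}
Let $(\bx_t^K,\bu_t^K)$ be the trajectory of the feedback law $\bu=K\bx$ under the same disturbances. The regret against a class $\cS$ of gains is
\[
\mathrm{Regret}_T=\sum_{t=1}^Tc_t(\bx_t,\bu_t)-\inf_{K\in\cS}\sum_{t=1}^Tc_t(\bx_t^K,\bu_t^K).
\]
A gain with stability margin $\gamma$ can remember a disturbance for about $1/\gamma$ rounds. Brahmbhatt, Buzaglo, Druchyna and Hazan~\cite{BBDH} showed that $\mathrm{polylog}(T/\gamma)$ fixed filters nevertheless suffice to compete with diagonalizably stable gains. Their algorithm, Online Spectral Control (OSC), takes the filters from the eigenvectors of a Hankel matrix. We give a simpler analysis of the same algorithm.

\subsection{Our Contributions}

\textbf{Elementary Eigenvalue Decay:}
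The proof in \cite{BBDH} rests on a theorem of Beckermann and Townsend~\cite{BT}, which uses displacement structure and Zolotarev's problem in rational approximation. We replace it with a dimension count and the maximum modulus principle (Lemma~\ref{lem:decay}).

\noindent\textbf{One-Step Approximation:}
The difference between a linear policy and its spectral counterpart is made of polynomials in $A+BK$. One inequality for polynomials bounds both this difference and the parameters of the spectral policy. Table~\ref{tab:compare} shows what this removes.

\noindent\textbf{All Horizons:}
The argument needs no relation between $T$ and $\gamma$. It also lets the actual state leave the ball that contains the fixed-parameter trajectories, a case not treated in \cite[Lemma~4.5]{BBDH}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
&\textbf{Proof in \cite{BBDH}}&\textbf{This proof}\\
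\midrule
Eigenvalue decay&imported from \cite{BT}&proved in one paragraph\\
Omitted filters&summed over filters and system modes&bounded by one eigenvalue\\
Intermediate policy class&open-loop controllers&none\\
Lemmas&twelve, one of them imported&four, all proved\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\subsection{Related Work}

\textbf{Online Nonstochastic Control:}
Like \cite{BBDH}, we follow the plan of Agarwal et al.~\cite{ABHKS}: approximate the comparator in a convex class, run online gradient descent~\cite{Zinkevich}, and pay for memory through the movement of the iterates~\cite{AHM}. Kumar, Dean and Kleinberg~\cite{KDK} treat such memory without truncating it, as we do.

\noindent\textbf{Spectral Filtering:}
The method is due to Hazan, Singh and Zhang~\cite{HSZ}. So is the Lipschitz argument of Lemma~\ref{lem:sup}, which \cite{BBDH} adapts to the eigenvectors used here. We apply it to arbitrary vectors. OSC has been extended to partial observation~\cite{BBDH2} and to networks~\cite{Chang}.

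The closest later analysis is that of Xu~\cite[Appendix~D]{Xu}, who combines the same filters with a corrective feedback law for globally Lipschitz costs. Two of our shortcuts appear there: handling the system modes together in operator norm, and bounding all features at once by orthogonality. Xu's framework also improves the dependence on $\gamma$, which is not our aim here.

\noindent\textbf{Low-Rank Approximation:}
Bounding the widths of a class of analytic functions by prescribing zeros is classical; see Fisher and Micchelli~\cite{FM}. Geometrically spaced nodes are familiar from Newman~\cite{Newman}. Lemma~\ref{lem:decay} is a simple instance of these ideas. Kapralov, Musco and Sheth~\cite{KMS} use dyadic buckets and Taylor expansion to approximate general positive semidefinite Hankel matrices.

\section{Algorithm and Main Result}

The filters come from the positive definite matrix $H\in\R^{m\times m}$ with entries
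\[
H_{ij}=\frac{(1-\gamma)^{i+j-1}}{i+j-1}.
\]
Let $\sigma_1\ge\dots\ge\sigma_m$ be its eigenvalues and $\phi_1,\dots,\phi_m$ corresponding orthonormal eigenvectors. For $i>m$ put $\sigma_i=0$ and $\phi_i=0$.

\subsection{Algorithm}

A tuple $M=(M_1,\dots,M_h)$ of $n\times d$ matrices defines the \emph{spectral policy}
\begin{equation}\label{eq:policy}
\bu_t^M=\sum_{i=1}^h\sigma_i^{1/4}M_i\tilde W_t\phi_i,\qquad \tilde W_t=[\bw_{t-1},\dots,\bw_{t-m}].
\end{equation}
Let $\bx_t^M$ be the state reached by using this policy from the start, and let $\ell_t(M)=c_t(\bx_t^M,\bu_t^M)$. OSC runs gradient descent on these losses, with Euclidean projection $\Pi_\K$ onto a set $\K$. The starting point is left open in \cite{BBDH}, and we take it to be zero.

\begin{algorithm}[ht]
\caption{Online Spectral Control \cite{BBDH}}\label{alg:osc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,m,h,\eta,\K$. Set $M^1=0$, play $\bu_0=0$ and record $\bw_0=\bx_1$.
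\FOR{$t=1,\dots,T$}
\STATE Play $\bu_t=\bu_t^{M^t}$.
\STATE Receive $c_t$ and $\bx_{t+1}$, and recover $\bw_t$ from \eqref{eq:lds}.
\STATE Set $M^{t+1}=\Pi_\K[M^t-\eta\nabla\ell_t(M^t)]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

Gains and parameter blocks may be measured in either the Frobenius or the spectral norm. Put $\nu=1$ in the first case and $\nu=\sqrt{\min\{n,d\}}$ in the second. The remaining notation is defined in Section~\ref{sec:prelim}.

\begin{theorem}[Main Theorem]\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $C_1=G\kappa_B\kappa^8W^2$ and $\lambda>0$. Run Algorithm~\ref{alg:osc} with
\begin{enumerate}[label=(\roman*)]
\item $m=\lceil\gamma^{-1}\log(8C_1\sqrt T/\gamma^3)\rceil$,
\item $h=\lceil4\log T\,\log(900C_1dT/\gamma^3)\rceil$,
\item $\eta=C_2\sqrt{\gamma^3/(Tmh)}$, where $C_2=\lambda\sqrt2\,\kappa^6/(3C_1)$,
\item the set $\K$ of Definition~\ref{def:K}.
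\end{enumerate}
Then
\[
\mathrm{Regret}_T\le\max\Big\{\lambda,\frac{\nu^2}{\lambda}\Big\}\cdot\frac{400\,C_1\sqrt T}{\gamma^4}\log^3\Big(\frac{C_1Td}{\gamma^3}\Big).
\]
\end{theorem}

For $\lambda=\nu=1$ this is the bound of \cite[Theorem~2.1]{BBDH}, with $400$ in place of $10^3$. The parameters $\lambda$ and $\nu$ account for two corrections to the printed statement.
\begin{itemize}
\item \emph{Step size.} The statement in \cite{BBDH} has $\kappa^5$ in $C_2$, which is $\lambda=1/\kappa$. The step size used in the proof of their Lemma~4.5 has $\kappa^6$. Theorem~\ref{thm:main} covers both, and the printed value costs a factor $\kappa$.
\item \emph{Norm.} If gains are bounded only in spectral norm, the choice $\lambda=\nu$ gives the bound with a factor $\sqrt{\min\{n,d\}}$, which is absent from \cite{BBDH}.
\end{itemize}
Neither factor comes from our method. Section~\ref{sec:examples} shows that the bound is false without them.

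\paragraph{Proof Roadmap.}
Section~\ref{sec:overview} derives the theorem from an approximation lemma and a learning lemma, proved in Sections~\ref{sec:approx} and~\ref{sec:learn}. Section~\ref{sec:spectral} supplies two facts about $H$ and completes the proof. Section~\ref{sec:stab} extends it to unstable systems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\fnorm\cdot$ for the Frobenius norm, and $\dnorm\cdot$ for whichever of the two matrix norms was chosen above. The squared norm of a tuple is the sum of the squared norms of its blocks, so $\fnorm M\le\nu\dnorm M$. A pair $\bz=(\bx,\bu)$ has norm $\mnorm\bz=\max\{\norm\bx,\norm\bu\}$. The pairs generated by the algorithm, a gain $K$ and a tuple $M$ are $\bz_t$, $\bz_t^K$ and $\bz_t^M$.

Let $I=[0,1-\gamma]$. To a vector $v\in\R^m$ we attach the polynomial $p_v(\alpha)=\sum_{s=1}^mv(s)\alpha^{s-1}$. Integrating term by term gives
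\begin{equation}\label{eq:gram}
v^\top Hv=\int_Ip_v(\alpha)^2\,d\alpha.
\end{equation}

\subsection{Setting}\label{sec:setting}

The setting is that of \cite{BBDH}, except that we do not need controllability. We take $T\ge2$, $\bx_0=0$, and $\bw_t=0$ for $t<0$. As there, $\kappa,\kappa_B,W,C_1\ge1$ and $0<\gamma\le2/3$.

\begin{assumption}\label{asm:bounds}
We have $\norm B\le\kappa_B$ and $\norm{\bw_t}\le W$. Each $c_t$ is convex, and $\norm{\nabla_\bx c_t(\bz)},\norm{\nabla_\bu c_t(\bz)}\le GR$ whenever $R\ge1$ and $\mnorm\bz\le R$.
\end{assumption}

\begin{definition}
The class $\cS$ of $(\kappa,\gamma)$-diagonalizably stable gains consists of those $K\in\R^{n\times d}$ with $\dnorm K\le\kappa$ for which
\[
A_K:=A+BK=Q\,\mathrm{diag}(\alpha_1,\dots,\alpha_d)\,Q^{-1},\qquad \alpha_j\in I,\quad\norm Q,\norm{Q^{-1}}\le\kappa.
\]
\end{definition}

\begin{assumption}\label{asm:zero}
$0\in\cS$. (Section~\ref{sec:stab} removes this assumption.)
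\end{assumption}

\begin{definition}\label{def:K}
With $D=3\kappa^3W/\gamma$, let
\[
\K=\big\{M:\ \dnorm M\le\kappa^3\sqrt{2h/\gamma}\ \text{ and }\ \mnorm{\bz_t^M}\le D\text{ for all }t\le T\big\}.
\]
\end{definition}

The trajectory constraint may be imposed for all admissible disturbances, so that $\K$ is known in advance, or only for the realized ones. The proof is the same. Since $\bz_t^M$ is affine in $M$, the set $\K$ is closed and convex and each $\ell_t$ is convex.

We record three direct consequences of the assumptions. First, if $\mnorm\bz\le R$ and $R\ge1$, then for every $\bz'$,
\begin{equation}\label{eq:lip}
c_t(\bz)-c_t(\bz')\le\langle\nabla c_t(\bz),\bz-\bz'\rangle\le2GR\mnorm{\bz-\bz'}.
\end{equation}
Second, for $K\in\cS$ and every polynomial $q$,
\begin{equation}\label{eq:calculus}
\norm{q(A_K)}\le\kappa^2\max_I|q|.
\end{equation}
As $\bx_t^K=\sum_{s\ge1}A_K^{s-1}\bw_{t-s}$, this gives $\mnorm{\bz_t^K}\le D/3$. Taking $K=0$ shows that $0\in\K$.

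Third, let $\beta=\kappa_B\kappa^2/\gamma\ge1$ and $\pi_i=\gamma(1-\gamma)^{i-1}$, so that $\sum_{i\ge1}\pi_i=1$ and $\sum_{i\ge1}i\pi_i=1/\gamma$. If two control sequences differ by $\Delta_s$ at time $s$, their states at time $t$ differ by $\sum_{i=1}^tA^{i-1}B\Delta_{t-i}$. By \eqref{eq:calculus} with $K=0$, their trajectories $\bz',\bz''$ satisfy
\begin{equation}\label{eq:stable}
\mnorm{\bz'_t-\bz''_t}\le\norm{\Delta_t}+\beta\sum_{i=1}^t\pi_i\norm{\Delta_{t-i}}\le2\beta\max_{s\le t}\norm{\Delta_s}.
\end{equation}

\section{Analysis Overview}\label{sec:overview}

Let $L=\log(C_1Td/\gamma^3)$, $r=\lceil\log_2T\rceil$ and $J=\lceil\log_2(1/\gamma)\rceil$. All we use about $m$ and $h$ is
\begin{equation}\label{eq:params}
\gamma^{-1}\log\sqrt T\le m\le3L/\gamma,\qquad rJ\le h\le20L^2.
\end{equation}
The lower bound on $h$ holds because $r\le3\log T$ and $J\le\log(900/\gamma^3)$. The upper bounds follow from $\gamma m\le L+\log8+1$, $h\le4L(L+\log900)+1$ and $L\ge\log(27/4)>1.9$.

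\begin{lemma}[Approximation]\label{lem:approx}
Let $\eps=\big(\sqrt{2/\gamma}\,m^{5/4}+1/\gamma\big)/\sqrt T$. For every $K\in\cS$ there is $M\in\K$ such that $\fnorm M^2\le2m\nu^2\kappa^6/\gamma$ and
\[
\ell_t(M)-c_t(\bz_t^K)\le12C_1\eps/\gamma^2\qquad\text{for all }t\le T.
\]
\end{lemma}

\begin{lemma}[Learning]\label{lem:learn}
Let $\Lambda=12C_1m^{1/2}h^{1/4}/(\kappa^3\gamma^2)$. For every $M\in\K$,
\[
\sum_{t=1}^T\big(c_t(\bz_t)-\ell_t(M)\big)\le\frac{\fnorm{M-M^1}^2}{2\eta}+\frac{2\eta T\Lambda^2}{\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $K\in\cS$, add the two lemmas, and substitute $\eta$ and $M^1=0$:
\[
\sum_{t=1}^T\big(c_t(\bz_t)-c_t(\bz_t^K)\big)\le C_1\sqrt T\left(\frac{3\nu^2}{\sqrt2\,\lambda}\frac{m^{3/2}h^{1/2}}{\gamma^{5/2}}+96\sqrt2\,\lambda\frac{m^{1/2}}{\gamma^{7/2}}+\frac{12\eps\sqrt T}{\gamma^2}\right).
\]
By \eqref{eq:params} we have $\eps\sqrt T\le7L^2/\gamma^2$, and the bracket is at most
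\begin{equation}\label{eq:final}
\big(50\nu^2/\lambda+240\lambda+84\big)L^3/\gamma^4.
\end{equation}
Since $\max\{\lambda,\nu^2/\lambda\}\ge1$, the theorem follows.
\end{proof}

If $h\le m$, so that $H$ really has $h$ eigenvectors, any starting point $M^1\in\K$ will do. In that case $\fnorm{M-M^1}^2\le8m\nu^2\kappa^6/\gamma$, and the $50$ in \eqref{eq:final} becomes $200$.

\section{Approximation Results}\label{sec:approx}

To imitate a gain $K$, we evaluate the filter polynomials at the closed-loop matrix $A_K$.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $k=\min\{h,m\}$. Define
\[
M_i^*=\sigma_i^{-1/4}K\,p_{\phi_i}(A_K)\quad(i\le k),\qquad M_i^*=0\quad(k<i\le h).
\]
Lemma~\ref{lem:sup} gives $|p_{\phi_i}|\le\sqrt{2/\gamma}\,\sigma_i^{1/4}$ on $I$. By \eqref{eq:calculus}, $\dnorm{M^*}^2\le2k\kappa^6/\gamma$. So $M^*$ meets the norm bound of the lemma and that of Definition~\ref{def:K}.

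For $s\le m$, let $v_s=e_s-\sum_{i\le k}\phi_i(s)\phi_i$ be the part of the $s$th basis vector orthogonal to the filters. Then $\norm{v_s}\le1$, and $v_s^\top Hv_s\le\sigma_{h+1}\le m/T^2$ by Lemma~\ref{lem:decay}. Since $\sum_{i\le k}\phi_i(s)p_{\phi_i}(\alpha)=\alpha^{s-1}-p_{v_s}(\alpha)$, substituting $M^*$ into \eqref{eq:policy} gives
\[
\bu_t^K-\bu_t^{M^*}=K\sum_{s=1}^mp_{v_s}(A_K)\,\bw_{t-s}+K\sum_{s>m}A_K^{s-1}\bw_{t-s}.
\]
By \eqref{eq:calculus}, Lemma~\ref{lem:sup} and \eqref{eq:params}, this vector has norm at most
\[
\kappa^3W\Big(m\sqrt{2/\gamma}\,(m/T^2)^{1/4}+(1-\gamma)^m/\gamma\Big)\le\kappa^3W\eps.
\]
Hence \eqref{eq:stable} yields $\mnorm{\bz_t^{M^*}-\bz_t^K}\le\rho:=2\beta\kappa^3W\eps$ for all $t$ and all admissible disturbances.

If $\rho\le2D/3$, then $M^*\in\K$ and we take $M=M^*$. Otherwise we take $M=0$, whose trajectory is within $2D/3<\rho$ of $\bz_t^K$. In both cases \eqref{eq:lip} gives $\ell_t(M)-c_t(\bz_t^K)\le2GD\rho=12C_1\eps/\gamma^2$.
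\end{proof}

\section{Learning Results}\label{sec:learn}

The basic inequality of projected gradient descent is used twice, once for the regret and once for the drift of the iterates.

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
\emph{Gradients.} Put $F=Wm^{1/2}h^{1/4}$, so that $\Lambda=4GD\beta F$. We have
\[
\sigma_1\le\operatorname{Tr}H\le\int_I\frac{d\alpha}{1-\alpha}=\log(1/\gamma)\le h.
\]
Orthonormality gives $\sum_i\sigma_i^{1/2}\norm{\tilde W_t\phi_i}^2\le\sqrt h\,\fnorm{\tilde W_t}^2\le F^2$. By Cauchy--Schwarz, every tuple $N$ satisfies
\begin{equation}\label{eq:feature}
\norm{\bu_t^N}\le F\fnorm N.
\end{equation}
Let $g_t=\nabla\ell_t(M^t)$. As $M^t\in\K$, the chain rule and \eqref{eq:lip} give $\langle g_t,N-N'\rangle\le2GD\mnorm{\bz_t^N-\bz_t^{N'}}$ for all $N,N'$. Bounding the right side by \eqref{eq:stable} and \eqref{eq:feature}, or by the definition of $\K$, we obtain
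\begin{equation}\label{eq:grad}
\fnorm{g_t}\le\Lambda,\qquad\langle g_t,N-N'\rangle\le4GD^2\quad(N,N'\in\K).
\end{equation}

\emph{Regret.} For $N\in\K$, the projection satisfies $\langle M^t-\eta g_t-M^{t+1},N-M^{t+1}\rangle\le0$. Equivalently,
\begin{equation}\label{eq:ogd}
\fnorm{M^{t+1}-N}^2-\fnorm{M^t-N}^2\le2\eta\langle g_t,N-M^{t+1}\rangle-\fnorm{M^{t+1}-M^t}^2.
\end{equation}
The right side is at most $2\eta\langle g_t,N-M^t\rangle+\eta^2\Lambda^2$. Take $N=M$, sum over $t$ and use convexity:
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\big(\ell_t(M^t)-\ell_t(M)\big)\le\frac{\fnorm{M-M^1}^2}{2\eta}+\frac{\eta T\Lambda^2}{2}.
\end{equation}

\emph{Memory.} For $1\le i<t$ we have
\[
\fnorm{M^t-M^{t-i}}\le\eta\Lambda\,i\qquad\text{and}\qquad\fnorm{M^t-M^{t-i}}^2\le8\eta GD^2\,i.
\]
The first bound holds because each step has length at most $\eta\Lambda$. For the second, sum \eqref{eq:ogd} over steps $t-i,\dots,t-1$ with $N=M^{t-i}$, and apply \eqref{eq:grad}.

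Let $\delta=\mnorm{\bz_t-\bz_t^{M^t}}$. By \eqref{eq:stable} and \eqref{eq:feature}, $\delta\le\beta F\sum_{i=1}^{t-1}\pi_i\fnorm{M^t-M^{t-i}}$. The two bounds, the second combined with Cauchy--Schwarz, give
\[
\delta\le\beta F\eta\Lambda/\gamma,\qquad\delta^2\le8\eta GD^2\beta^2F^2/\gamma.
\]
Since $\mnorm{\bz_t}\le D+\delta$, inequality \eqref{eq:lip} yields
\[
c_t(\bz_t)-\ell_t(M^t)\le2GD\delta+2G\delta^2\le\frac{\eta\Lambda^2}{2\gamma}+\frac{\eta\Lambda^2}{\gamma}.
\]
Sum over $t$ and add \eqref{eq:regret}.
\end{proof}

\section{Spectral Tail Bounds}\label{sec:spectral}

The first lemma turns the integral \eqref{eq:gram} into a pointwise bound, by the argument of \cite{HSZ}.

\begin{lemma}\label{lem:sup}
If $\norm v\le1$, then $\max_I|p_v|\le\sqrt{2/\gamma}\,(v^\top Hv)^{1/4}$.
\end{lemma}

\begin{proof}
For $\alpha\in I$, Cauchy--Schwarz gives
\[
p_v(\alpha)^2\le\frac1{1-\alpha^2}\le\frac1\gamma,\qquad p_v'(\alpha)^2\le\sum_{s\ge1}s^2\alpha^{2s-2}=\frac{1+\alpha^2}{(1-\alpha^2)^3}\le\frac1{\gamma^3}.
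\]
So $f=p_v^2$ is $(2/\gamma^2)$-Lipschitz on $I$. Fix $\alpha\in I$ and let $\tau=\gamma^2f(\alpha)/2$. As $\tau\le\gamma/2\le1-\gamma$, some subinterval of $I$ of length $\tau$ contains $\alpha$. Integrating $f(x)\ge f(\alpha)-2|x-\alpha|/\gamma^2$ over it gives
\[
v^\top Hv\ge\tau f(\alpha)-\tau^2/\gamma^2=\gamma^2p_v(\alpha)^4/4.\qedhere
\]
\end{proof}

The second lemma takes the place of the Beckermann--Townsend theorem. Recall that $r=\lceil\log_2T\rceil$ and $J=\lceil\log_2(1/\gamma)\rceil$.

\begin{lemma}\label{lem:decay}
If $h\ge rJ$, then $\sigma_{h+1}\le m4^{-r}\le m/T^2$.
\end{lemma}

\begin{proof}
We may assume $h<m$. Let $b_j=1-2^{-j}$, so that the intervals $[b_j,b_{j+1}]$ with $0\le j<J$ cover $I$. Asking $p_v$ to vanish to order $r$ at each of $b_0,\dots,b_{J-1}$ imposes $rJ\le h$ linear conditions on $v$. Some unit vector $v$ in the span of $\phi_1,\dots,\phi_{h+1}$ therefore satisfies them all.

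On the circle $|\zeta|=1$ we have $|p_v(\zeta)|\le\sqrt m$ and $|\zeta-b_j|\ge2^{-j}$. By the maximum modulus principle, the polynomial $p_v(\zeta)/(\zeta-b_j)^r$ is bounded by $\sqrt m\,2^{jr}$ on the whole unit disc. For $\alpha\in[b_j,b_{j+1}]$ we have $|\alpha-b_j|\le2^{-j-1}$, and so $|p_v(\alpha)|\le\sqrt m\,2^{-r}$. Thus
\[
\sigma_{h+1}\le v^\top Hv=\int_Ip_v(\alpha)^2\,d\alpha\le m4^{-r}.\qedhere
\]
\end{proof}

\section{Stabilized Spectral Policy}\label{sec:stab}

As in \cite[Section~8]{BBDH}, Assumption~\ref{asm:zero} can be traded for one more factor $\kappa$ in $C_1$. Suppose we know a gain $K_0$ with $\dnorm{K_0}\le\kappa$ and $\norm{A_{K_0}^i}\le\kappa^2(1-\gamma)^i$ for all $i$. The latter holds if $K_0$ is $(\kappa,\gamma)$-strongly stable in the sense of \cite{Cohen}. Play $\bu_t=K_0\bx_t+\by_t$, where $\by_t$ is the sum in \eqref{eq:policy}, and let $\bz_t^M$ still denote the true state and control. Replace $\kappa_B$ by $\kappa\kappa_B$ in $C_1$ and $\beta$, and double the bound on $\dnorm M$ in $\K$.

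With $\Delta_s$ now the difference of the inputs $\by_s$, inequality \eqref{eq:stable} remains true. Indeed, the states differ by at most $(\beta/\kappa)\sum_i\pi_i\norm{\Delta_{t-i}}$, and the controls by at most $\norm{\Delta_t}$ plus $\kappa$ times this amount. Inequality \eqref{eq:feature} holds for $\by_t$, so Lemma~\ref{lem:learn} is unchanged.

The tuple $M=0$ now plays $K_0$, whose trajectory is bounded by $D/3$. A gain $K$ corresponds to $\by_t=(K-K_0)\bx_t^K$. In Section~\ref{sec:approx} we therefore replace the left factor $K$ by $K-K_0$, of norm at most $2\kappa$. This doubles $\rho$ and the bound on $\dnorm{M^*}$. The constants in \eqref{eq:final} become $200$, $240$ and $168$, so Theorem~\ref{thm:main} holds with $608$ in place of $400$.

\section{Necessity of the Two Corrections}\label{sec:examples}

These examples play no part in the proof. In both, $\gamma=1/2$, $G=\kappa_B=W=1$ and $B=[\,\mathrm{Id}_d\ \ 0\,]$, so the system is controllable. We write $\bu=(\bu',\bu'')$ with $B\bu=\bu'$.

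\paragraph{The Norm.}
Measure gains in spectral norm. Let $\kappa=1$, $A=0$, $T=d$, $n=2d$ and $\bw_{t-1}=e_t$ for $1\le t\le T$. For independent uniform signs $s_t$, let
\[
c_t(\bx,\bu)=\tfrac14\norm{\bu'}^2+\tfrac14\norm{\bu''-s_t\bx}^2.
\]
The gain $\bx\mapsto(0,\mathrm{diag}(s_1,\dots,s_d)\bx)$ lies in $\cS$ and has cost zero. The learner picks $\bu_t$ before seeing $s_t$, and $\bu_0=0$. Its expected cost is therefore at least
\[
\frac14\,\mathbb E\sum_{t=1}^T\big(\norm{\bu'_{t-1}}^2+\norm{e_t+\bu'_{t-1}}^2\big)\ge\frac T8=\frac{\sqrt{dT}}8.
\]
So no step size achieves regret $O(\sqrt T\log^3(Td))$ against this class.

\paragraph{The Step Size.}
Take the printed value $\lambda=1/\kappa$, which here gives $\eta=1/(6\kappa^3\sqrt{Tmh})$. Let $\kappa\ge2$ be an integer, $T=\kappa^{12}$, $d=2$, $n=3$, $\bw_t=e_1$ for $t\ge0$, and
\[
A=\begin{pmatrix}0&0\\\kappa^2/8&1/2\end{pmatrix}=Q\begin{pmatrix}0&0\\0&1/2\end{pmatrix}Q^{-1},\qquad Q=\begin{pmatrix}2/\kappa&0\\-\kappa/2&\kappa/2\end{pmatrix}.
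\]
Then $\norm Q,\norm{Q^{-1}}\le\kappa$. In either norm, $\cS$ contains $0$ and $K=\kappa e_3e_2^\top$. The latter plays $\bu_t''\ge\kappa^3/8$ for $t\ge2$.

Let $c_t(\bx,\bu)=-a\bu''$ with $a=3/(8\sqrt m)$. This satisfies Assumption~\ref{asm:bounds}; a cost with nonzero slope at the origin also appears in \cite[Section~9]{BBDH}. By \eqref{eq:feature} we have $\fnorm{g_t}\le aF$. Hence $\fnorm{M^t}\le\eta TaF$, and OSC plays $\bu_t''\le\eta TaF^2=\kappa^3/16$. As $m=O(\log\kappa)$, its regret is at least
\[
a\kappa^3(T-2)/16=\Omega\big(\kappa^9\sqrt{T/\log\kappa}\big).
\]
For large $\kappa$ this exceeds the printed bound, which is $O(\kappa^8\sqrt T\log^3\kappa)$.

\section{Conclusion and Discussion}

The regret bound for OSC follows from gradient descent and two elementary facts about polynomials with bounded coefficient norm. Such a polynomial is uniformly small on $[0,1-\gamma]$ if it is small in mean square, and it is small there if it has enough zeros at dyadic distances from $1$. The second fact also explains the two logarithms in the number of filters: one counts the dyadic scales, and the other counts the zeros placed at each scale. In particular, by \eqref{eq:params}, the theorem already holds with $h=\lceil\log_2T\rceil\lceil\log_2(1/\gamma)\rceil$, which does not depend on $d$ or $C_1$.

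\end{document}
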